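\documentclass[10pt, reqno, a4paper]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\usepackage[colorlinks, linkcolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[A Girsanov theorem on thin sets of times]{A Girsanov theorem on thin sets of times for SDEs driven by Rosenblatt and Hermite processes}
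\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solutions to an SDE with additive Rosenblatt noise and different drifts are known to have singular laws on the path space. We ask at which times the solution must be observed for this singularity to appear, and we answer the question for Hermite noise of every order $q\geq 2$ and every Hurst index $H\in(1/2,1)$. On a closed set $E$ of times, the laws are equivalent if $E$ is Lebesgue null and its gaps $I$ satisfy $\sum_I |I|^{2-2H}<\infty$. On every other closed set, the drift parameter can be estimated consistently and the laws are singular. For example, the observations at the times $1,1/2,1/3,\ldots$ determine the drift parameter if and only if $H\geq 3/4$. For every $E$, we also find all the deterministic shifts that preserve the null sets of the noise. Despite the long memory, they are the same as for a Gaussian process with independent increments.
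\end{abstract}

\maketitle

\section{Introduction}

Hermite processes are the self-similar processes that arise in limit theorems for non-linear functions of long-range dependent Gaussian sequences \cite{DobMaj79,Taq79}. They are indexed by an order $q\in\N$ and a Hurst parameter $H\in(1/2,1)$. Order one gives the fractional Brownian motion (FBM), order two gives the Rosenblatt process, and all orders share the same covariance. Their theory can be found in the monographs \cite{PipTaq17,Tud13}.

For stochastic differential equations (SDEs) driven by an FBM, a Girsanov theorem is available \cite{DecUst99,NuaOuk02}. Solutions with different regular drifts have equivalent laws on a bounded time interval, so that no set of observations from that interval determines the drift.

\v Coupek, K\v r\'i\v z, and Maslowski \cite{CKM} discovered that the opposite holds for Rosenblatt noise. Their starting point is a result of Tudor and Viens \cite{TudVie09}, by which the renormalized $2$-variation of the Rosenblatt process converges to the process itself. They use it to recover the noise from the solution sampled on finer and finer uniform grids. This yields a strongly consistent estimator of the drift on a fixed time interval, and hence singularity of the laws on $C([0,1])$. The case $q\geq3$ is left open there. Estimators of the noise parameters for general $q$ are studied in \cite{CouKri25}, and certain random shifts which do preserve the null sets of the Rosenblatt process are considered in \cite{CDPS}.

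Much is also known about finitely many observation times. The finite-dimensional distributions of Hermite processes have densities \cite{LNNT1}, these densities are smooth \cite{LNNT2,Mol26}, and densities of solutions to SDEs are obtained in \cite{LNN26}. We are not aware of any work on what lies between a finite set of times and a whole interval.

In this paper, we determine the sets of times on which a Girsanov-type theorem holds. We consider the equation
\begin{equation}\label{SDE}
 \dd X(t)=\lambda f(X(t))\dd t+\sigma\dd Z(t),\qquad X(0)=X_0,
\end{equation}
and the data $\{X(t):t\in E\}$, where
\begin{itemize}
\item $Z$ is a Hermite process of order $q\geq2$ with Hurst parameter $H\in(1/2,1)$,
\item $\lambda\in\R$ and $\sigma>0$ are parameters and $X_0\in\R$ is known,
\item $\lambda f$ is locally Lipschitz and causes no explosion, $f(X_0)\neq0$, and $f\neq0$ almost everywhere,
\item $E$ is a closed subset of $[0,1]$ that contains $0$ and $1$.
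\end{itemize}
The connected components of $[0,1]\setminus E$ are called the \emph{gaps} of $E$. Writing $|\cdot|$ for the Lebesgue measure, we say that $E$ is \emph{$H$-thin} if
\begin{equation}\label{thin}
 |E|=0\qquad\text{and}\qquad\sum_{I\text{ gap of }E}|I|^{2-2H}<\infty .
\end{equation}
In complex analysis, such sets are known as $(2-2H)$-Beurling--Carleson sets \cite{IvrNic24}. Our main result is that \emph{the laws of the data for different values of $\lambda$ are equivalent if $E$ is $H$-thin, and mutually singular otherwise}. The criterion does not depend on $q$, and it decides the critical cases as well.

The reason is that, as far as translations are concerned, the normalized increments of $Z$ over arbitrary disjoint intervals behave like an independent sequence. By the theorems of Kakutani \cite{Kak48} and Shepp \cite{She65}, an i.i.d.\ sequence with a positive density of finite Fisher information is equivalent to its translate exactly when the translation is square summable. A unit drift moves the normalized increment over $I$ by $|I|^{1-H}$, and this leads to \eqref{thin}. The increments of $Z$ are of course strongly dependent, and for the FBM the analogy is false.

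In Section \ref{sec:prelim}, we construct a function of the increments which responds to translations but has no long memory, uniformly over all families of disjoint intervals. It takes the place of the $2$-variation. In Section \ref{sec:shift}, we split off independent Gaussian variables from the noise, each of which acts in a single gap. Combining the two constructions, we prove a Cameron--Martin theorem on an arbitrary set $E$ (Theorem \ref{thm:CM}). Section \ref{sec:SDE} is devoted to SDEs. We estimate the drift on sets that are not thin in subsection \ref{sub:drift} (Theorem \ref{thm:drift}), and we prove the Girsanov theorem on thin sets in subsection \ref{sub:girsanov} (Theorem \ref{thm:girsanov}). In subsection \ref{sub:all}, we classify the laws for all values of $(\lambda,\sigma,H)$ (Theorem \ref{thm:all}). Section \ref{sec:examples} contains examples.

\section{Preliminaries}\label{sec:prelim}

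Fix $q\geq2$ and $H\in(1/2,1)$, and set $\alpha:=2(1-H)/q$, so that $q\alpha<1$. Positive constants $c,C$ may change from line to line. They never depend on the intervals under consideration or on their number. Intervals denoted by $I$ or $J$ are bounded, open, and non-empty. For a function $x$ and $I=(s,t)$, we write $x(I):=x(t)-x(s)$.

We use a representation of the noise that separates scales, as is common in the theory of multiplicative chaos; see, e.g., \cite{BacMuz03}. Let $W$ be a Gaussian white noise on $\R\times(0,\infty)$, defined on a complete probability space that also carries an independent sequence of standard normal variables. Let $\kappa\in C_c^\infty(-1/2,1/2)$ be even, non-negative, and non-zero. For bounded Borel functions $\phi$ with compact support, put
\[
 L_t(x,r):=r^{-1-\alpha/2}\kappa\Big(\frac{t-x}{r}\Big),\qquad L(\phi):=\int\phi(t)L_t\dd t,\qquad \xi(\phi):=W(L(\phi)).
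\]
By scaling, $\iint L_sL_t\dd x\dd r$ is a multiple of $|s-t|^{-\alpha}$. We normalize $\kappa$ so that
\[
 \E\,\xi(\phi)\xi(\psi)=\iint\phi(s)\psi(t)|s-t|^{-\alpha}\dd s\dd t .
\]
Thus $\xi$ is a fractional Gaussian noise. Let $\xi_\varepsilon(t):=\xi(\varepsilon^{-1}\one_{[t,t+\varepsilon]})$, and note that $0\leq\E\,\xi_\varepsilon(s)\xi_\varepsilon(t)\leq C|s-t|^{-\alpha}$. Let $\He_p^\varepsilon$ be the monic Hermite polynomial of degree $p$ associated with the variance of $\xi_\varepsilon(t)$. For $0\leq p\leq q$, the limit
\begin{equation}\label{Zp}
 Z_p(\phi):=\lim_{\varepsilon\to0}\int\phi(t)\He_p^\varepsilon(\xi_\varepsilon(t))\dd t=\mathbf I_p\Big(\int\phi(t)L_t^{\otimes p}\dd t\Big)
\end{equation}
exists in every $L^r(\Omega)$, $r<\infty$. Here $\mathbf I_p$ is the multiple Wiener--It\^o integral. The process
\[
 Z(t):=Z_q(\one_{[0,t]}),\qquad t\in[0,1],
\]
is the Hermite process of order $q$, up to a constant factor that we absorb in $\sigma$. Indeed, the law of the limit in \eqref{Zp} depends only on the law of $\xi$, and the moving-average representation of $\xi$ gives the usual definition. By hypercontractivity and Kolmogorov's criterion, the processes $t\mapsto Z_p(\one_{[0,t]}\phi)$ have continuous versions whose suprema have all moments. We refer to \cite{Jan97} for these and the other standard facts on Wiener chaos used below.

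Since $\|L(\phi)\|^2=c\int|\hat\phi(u)|^2|u|^{\alpha-1}\dd u$, the Plancherel identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
 \Big|\int\phi h\Big|\leq C_\alpha\|L(\phi)\|\,[h],\qquad [h]^2:=\iint\frac{|h(s)-h(t)|^2}{|s-t|^{2-\alpha}}\dd s\dd t=c\int|\hat h(u)|^2|u|^{1-\alpha}\dd u,
\end{equation}
for every Lipschitz function $h$ with compact support.

Let $\HH$ be the closure in $L^2(\R\times(0,\infty))$ of $\{L(\phi):\operatorname{supp}\phi\subset[0,1]\}$. We call $G\in L^2(\Omega)$ \emph{local} if it is measurable with respect to $\{W(v):v\in\HH\}$. For $I=(s,s+\ell)$, the change of variables $(x,r)\mapsto(s+\ell x,\ell r)$ turns $W$, after normalization, into another white noise. We denote by $G_I$ the functional $G$ evaluated at this noise. Then
\begin{equation}\label{scaling}
 Z_p\big(\phi((\cdot-s)/\ell)\big)=\ell^{1-p\alpha/2}\,(Z_p(\phi))_I .
\end{equation}
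In particular, $\zeta:=Z(1)$ is local and $\zeta_I=Z(I)/|I|^H$.

Let $\F_R$ be generated by the restriction of $W$ to $\{r>R\}$. These $\sigma$-algebras decrease to a trivial one as $R\to\infty$ and increase to $\sigma(W)$ as $R\to0$. For a local $G$, we have two properties:
\begin{itemize}
\item[(L1)] The pair $(G_I,\E[G_I|\F_R])$ has the law of $(G,\E[G|\F_{R/|I|}])$.
\item[(L2)] $G_I$ and all $\E[G_I|\F_R]$ depend only on the restriction of $W$ to $\{(x,r):\dist(x,I)\leq r/2\}$. Hence, if $\dist(I,J)>R$, such variables for $I$ and for $J$ are conditionally independent given $\F_R$.
\end{itemize}

By \eqref{dual} with $h=1$ on $[0,1]$, there is $e\in\HH$ such that $\langle e,L(\phi)\rangle=\int\phi$ whenever $\operatorname{supp}\phi\subset[0,1]$. Set $\eta:=W(e)$ and fix an integer $K\geq2/\alpha$. The first lemma says that the long memory of a local variable is carried by its correlations with $\eta,\ldots,\eta^K$. It is an analogue of the role played by the Hermite rank in \cite{BreMaj83} and by the power rank in \cite{HoHsi97}.

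\begin{Lemma}\label{lem:decay}
If $G$ is local and $\E[G\eta^j]=0$ for $j=0,\ldots,K$, then $\|\E[G|\F_R]\|_2\leq CR^{-1}\|G\|_2$ for all $R\geq1$.
\end{Lemma}

\begin{proof}
Put $L_t^R:=L_t\one_{\{r>R\}}$. Direct integration gives $\|L_t^R\|=CR^{-\alpha/2}$ and $\|\partial_tL_t^R\|=CR^{-1-\alpha/2}$. Define the operators $Tv:=v\one_{\{r>R\}}$ and $Sv:=\langle v,e\rangle L_0^R$ on $\HH$. If $u$ is a unit vector in $L^2(\R\times(0,\infty))$ and $\operatorname{supp}\phi\subset[0,1]$, then
\[
 \langle(T-S)L(\phi),u\rangle=\int\phi(t)\,\chi(t)\langle L_t^R-L_0^R,u\rangle\dd t,
\]
where $\chi\in C_c^\infty(-1,2)$ is fixed and equals $1$ on $[0,1]$. The function that multiplies $\phi$ is supported in $[-1,2]$ and has Lipschitz constant at most $C/R$. So \eqref{dual} yields $\|T-S\|\leq C/R$. It follows that $\|S\|\leq CR^{-\alpha/2}$ and $\|T\|\leq\min(1,CR^{-\alpha/2})$.

Write $G=\sum_{n\geq1}\mathbf I_n(g_n)$ with symmetric $g_n\in\HH^{\otimes n}$. Then $\E[G|\F_R]=\sum_{n\geq 1}\mathbf I_n(T^{\otimes n}g_n)$. For $n>K$, we have $\|T^{\otimes n}\|\leq\|T\|^K\leq C/R$. For $n\leq K$, the assumption gives $\langle g_n,e^{\otimes n}\rangle=0$, that is, $S^{\otimes n}g_n=0$, while $\|T^{\otimes n}-S^{\otimes n}\|\leq C/R$. In both cases, $\|T^{\otimes n}g_n\|\leq CR^{-1}\|g_n\|$.
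\end{proof}

The next lemma shows that these correlations can be removed without losing the response to a translation.

\begin{Lemma}\label{lem:g}
There is $g\in C_c^\infty(\R)$ such that $\E g'(\zeta)=1$ and $\E[g(\zeta)\eta^j]=0$ for $j=0,\ldots,K$.
\end{Lemma}

\begin{proof}
Suppose that there is none. By linear algebra, there are then numbers $p_0,\ldots,p_K$ such that
\[
 \E g'(\zeta)=\sum_{j=0}^K\frac{p_j}{j!}\,\E\big[g(\zeta)\,\wick{\eta^j}\big],\qquad g\in C_c^\infty(\R),
\]
where $\wick{\eta^j}=\mathbf I_j(e^{\otimes j})$. By a cut-off, this identity extends to polynomials $g$. The choice $g=1$ gives $p_0=0$, and the choice $g(x)=x^n$ gives
\begin{equation}\label{relation}
 nA_{n-1,0}=\sum_{j=1}^Kp_jA_{n,j},\qquad\text{where}\quad A_{n,j}:=\frac1{j!}\,\E\big[\zeta^n\,\wick{\eta^j}\big].
\end{equation}
We show that the growth of these numbers is incompatible with \eqref{relation}.

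Consider $n$ vertices with $q$ labelled legs each. Let $\mathcal D_{n,j}$ be the set of partial matchings of the legs that leave exactly $j$ legs free and never join two legs of the same vertex. For $D\in\mathcal D_{n,j}$ and $t\in[0,1]^n$, let $w_D(t)$ be the product of the factors $|t_a-t_b|^{-\alpha}$ over the edges of $D$, where $a,b$ are the vertices that the edge joins. Every factor is at least $1$. Fix $\theta>0$ with $q\alpha(1+\theta)<1$. Each variable occurs in at most $q$ factors. Integrating the variables one at a time with H\"older's inequality, we therefore get
\begin{equation}\label{wbound}
 1\leq\int_{[0,1]^n}w_D\leq\int_{[0,1]^n}w_D^{1+\theta}\leq C^n .
\end{equation}
Now $\zeta$ is the limit of $\int_0^{1-\varepsilon}\He^\varepsilon_q(\xi_\varepsilon(t))\dd t$, and $\E\,\eta\xi_\varepsilon(t)=1$ for $t\in[0,1-\varepsilon]$. The diagram formula and dominated convergence thus give
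\[
 A_{n,j}=\sum_{D\in\mathcal D_{n,j}}\int_{[0,1]^n}w_D .
\]

Let $n>j$ and $D\in\mathcal D_{n,j}$. Then $D$ has $N=(nq-j)/2\geq n/2$ edges. Apply first the inequality between arithmetic and geometric means, then Jensen's inequality for the probability density proportional to $w_D$, and finally \eqref{wbound}. We obtain
\[
 \sum_{\epsilon\text{ edge of }D}\int w_{D\setminus\epsilon}\geq N\int w_D^{1-1/N}\geq N\bigg(\frac{\int w_D^{1+\theta}}{\int w_D}\bigg)^{-\frac1{\theta N}}\int w_D\geq cn\int w_D .
\]
An element of $\mathcal D_{n,j+2}$ has the form $D\setminus\epsilon$ in at most $\binom{j+2}2$ ways. Summing over $D$, we find
\begin{equation}\label{growth}
 A_{n,j+2}\geq c_j\,n\,A_{n,j},\qquad n>j .
\end{equation}

If $q$ is even, joining a new vertex to the $q$ free legs of an element of $\mathcal D_{n-1,q}$ shows that $A_{n,0}\geq A_{n-1,q}$. If $q$ is odd, we similarly get $A_{n,1}\geq nA_{n-1,q-1}$, where the factor $n$ counts the choices of the vertex with the free leg. Let $j_0\in\{1,2\}$ have the parity of $q$. Since $q\geq2$, these inequalities and \eqref{growth} give, in both cases,
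\begin{equation}\label{growth2}
 A_{n,j_0}\geq cn^2A_{n-1,0}\qquad\text{for all large }n.
\end{equation}

Finally, let $n$ be odd. Then $A_{n-1,0}=\E\zeta^{n-1}>0$, and $A_{n,j}=0$ unless $j$ has the parity of $q$. By \eqref{relation}, there is a largest $j\geq j_0$ of this parity with $p_j\neq0$. Divide \eqref{relation} by $A_{n,j}$ and let $n\to\infty$ through odd numbers. By \eqref{growth} and \eqref{growth2}, we obtain $p_j=0$, a contradiction.
\end{proof}

We fix such a function $g$ for the rest of the paper. The two lemmas lead to the following result, in which the lengths and positions of the intervals are arbitrary.

\begin{Theorem}\label{thm:variance}
Let $\II$ denote a finite family of disjoint intervals.
\begin{itemize}
\item[(i)] For all real numbers $c_I$,
\[
 \E\Big(\sum_{I\in\II}c_I\,g(\zeta_I)\Big)^2\leq C\sum_{I\in\II}c_I^2 .
\]
\item[(ii)] Let $G$ be local, and let the weights $w_I\geq0$ sum to $1$. Then $\|\sum_{I\in\II}w_IG_I-\E G\|_2\to0$ as $\max_Iw_I\to0$, uniformly in $\II$.
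\end{itemize}
\end{Theorem}

\begin{proof}
(i) Put $G:=g(\zeta)$ and $D_n:=\E[\,\cdot\,|\F_{2^n}]-\E[\,\cdot\,|\F_{2^{n+1}}]$ for $n\in\mathbb Z$. Since $G$ is centered, the left-hand side equals $\sum_n\|\sum_Ic_ID_nG_I\|_2^2$. Fix $n$ and write $I\sim J$ if $\dist(I,J)\leq2^{n+1}$. By (L2), $D_nG_I$ and $D_nG_J$ are orthogonal unless $I\sim J$.

Let $\omega_{I,n}:=\min(1,2^{-n}|I|)$. Every $J\sim I$ other than $I$ contains an interval of length $2^n\omega_{J,n}$ that lies outside $I$ and within distance $3\cdot2^n$ of it. These intervals are disjoint, so $\sum_{J\sim I}\omega_{J,n}\leq7$. With $x_I:=|c_I|\,\|D_nG_I\|_2$, we get
\[
 \Big\|\sum_Ic_ID_nG_I\Big\|_2^2\leq\sum_{I\sim J}x_Ix_J\leq\frac12\sum_{I\sim J}\Big(x_I^2\frac{\omega_{J,n}}{\omega_{I,n}}+x_J^2\frac{\omega_{I,n}}{\omega_{J,n}}\Big)\leq7\sum_Ic_I^2\,\frac{\|D_nG_I\|_2^2}{\omega_{I,n}} .
\]
By (L1) and Lemma \ref{lem:decay}, $\|D_nG_I\|_2\leq C2^{-n}|I|$ when $2^n>|I|$. The claim follows, because
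\[
 \sum_n\frac{\|D_nG_I\|_2^2}{\omega_{I,n}}\leq\|G\|_2^2+C\sum_{n:\,2^n>|I|}2^{-n}|I|\leq C .
\]

(ii) We may assume that $\E G=0$ and $\|G\|_2=1$. By martingale convergence,
\[
 \delta(R):=\|\E[G|\F_R]\|_2+\|G-\E[G|\F_{1/R}]\|_2\xrightarrow[R\to\infty]{}0 .
\]
Let $|J|\leq|I|$ and $r:=R|J|$, and write
\[
 \E G_IG_J=\E\big[G_I\,\E[G_J|\F_r]\big]+\E\big[(G_I-\E[G_I|\F_r])\,G_J\big].
\]
The first term is at most $\delta(R)$ in modulus by (L1). The second vanishes if $\dist(I,J)>r$ by (L2), and it is at most $\delta(R)$ in modulus if $|I|\geq R^2|J|$ by (L1). In each remaining pair, the lengths agree up to the factor $R^2$ and the distance is at most $R$ times the smaller length. By disjointness, an interval belongs to at most $C(R)$ such pairs. Hence $\|\sum_Iw_IG_I\|_2^2\leq2\delta(R)+C(R)\max_Iw_I$.
\end{proof}

\begin{Remark}
Lemma \ref{lem:g} is where non-Gaussianity is essential. For $q=1$, Gaussian integration by parts gives $\E g'(\zeta)=\E[g(\zeta)\eta]$ for every $g$. A function of the increments of an FBM that responds to a translation thus always has long memory.
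\end{Remark}

\section{Shifted Hermite process}\label{sec:shift}

In this section, we compare the laws of $Z$ and $Z+\psi$ on $C(E)$ for a deterministic function $\psi$. The shift will be introduced gap by gap. We allow it to depend on the state from the start, since this is needed in Section \ref{sec:SDE}.

We use the Hellinger distance $\rho$, given by $\rho^2(P,Q):=1-\int\sqrt{\mathrm dP\dd Q}$. It is a metric and $\rho^2\leq\dtv\leq\sqrt2\,\rho$. Its square is jointly convex and does not increase under measurable maps. A distance between random variables means the distance between their laws.

Fix a non-zero $h\in C_c^\infty(0,1)$ with $h\geq0$ and $2C_\alpha^2[h]^2\leq1$, and define the local variables
\[
 \pi(u,x):=\sum_{j=1}^q\binom qj x^jZ_{q-j}(\one_{[0,u]}h^j),\qquad u\in[0,1],\ x\in\R .
\]
They describe how $Z$ changes when $xh$ is added to $\xi$. The following lemma extracts independent variables from any number of intervals at once. Rescaled bump functions are used in a similar way in proofs of local non-determinism; cf.\ \cite{Pit78}.

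\begin{Lemma}\label{lem:split}
Let $J_k=(s_k,s_k+\ell_k)$, $k=1,\ldots,n$, be disjoint subintervals of $[0,1]$. There are a $\sigma$-algebra $\GG$ and a standard Gaussian vector $(y_1,\ldots,y_n)$ independent of $\GG$ such that
\begin{equation}\label{split}
 Z(t)=Z'(t)+\sum_{k=1}^nP_k(t,y_k),\qquad P_k(t,x)=\sum_{j=1}^qa_{k,j}(t)x^j,\qquad t\in[0,1],
\end{equation}
where $Z'$ and $a_{k,j}$ are continuous $\GG$-measurable processes with these properties:
\begin{itemize}
\item[(a)] $a_{k,j}$ is zero to the left of $J_k$ and constant to the right of $J_k$, and $a_{k,q}(1)=\ell_k^H\int h^q$;
\item[(b)] $P_k(s_k+\ell_ku,\,y_k+x)-P_k(s_k+\ell_ku,\,y_k)=\ell_k^H\,\pi(u,x)_{J_k}$ for $u\in[0,1]$ and $x\in\R$;
\item[(c)] $\E\sup_t|a_{k,j}(t)|^2\leq C\ell_k^{2H}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $h_k(t):=\ell_k^{-\alpha/2}h((t-s_k)/\ell_k)$, so that $[h_k]=[h]$. For given $s$ and $t$, at most two of the numbers $h_k(s)-h_k(t)$ are non-zero. Hence $[\sum_kc_kh_k]^2\leq2[h]^2\sum_kc_k^2$. By \eqref{dual} and the Riesz theorem, there are vectors $v_k$ in the closed range of $L$ such that $\langle v_k,L(\phi)\rangle=\int\phi h_k$ for all $\phi$, and $\|\sum_kc_kv_k\|^2\leq\sum_kc_k^2$. Their Gram matrix therefore satisfies $\Gamma\leq\mathrm{Id}$. With a standard Gaussian vector $\nu$ independent of $W$, set
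\[
 y:=(W(v_k))_{k\leq n}+(\mathrm{Id}-\Gamma)^{1/2}\nu,\qquad \xi'(\phi):=\xi(\phi)-\sum_ky_k\int\phi h_k .
\]
Then $y$ is standard Gaussian and $\E\,y_k\xi'(\phi)=0$. So $y$ is independent of the completed $\sigma$-algebra $\GG$ generated by $\xi'$.

Averaging over $[t,t+\varepsilon]$ gives $\xi_\varepsilon=\xi'_\varepsilon+\sum_ky_kh_{k,\varepsilon}$. Here $h_{k,\varepsilon}\to h_k$ uniformly, and $h_{k,\varepsilon}$ is supported in $J_k$ for small $\varepsilon$. The polynomials
\[
 P_k^\varepsilon(t,x):=\int_0^t\big[\He_q^\varepsilon(\xi'_\varepsilon+xh_{k,\varepsilon})-\He_q^\varepsilon(\xi'_\varepsilon)\big]
\]
have $\GG$-measurable coefficients and no constant term. By disjointness of the supports and the binomial formula for Hermite polynomials,
\begin{gather*}
 \int_0^t\He_q^\varepsilon(\xi_\varepsilon)=\int_0^t\He_q^\varepsilon(\xi'_\varepsilon)+\sum_kP_k^\varepsilon(t,y_k),\\
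 P_k^\varepsilon(t,y_k+x)-P_k^\varepsilon(t,y_k)=\sum_{i=1}^q\binom qix^i\int_0^th_{k,\varepsilon}^i\He_{q-i}^\varepsilon(\xi_\varepsilon).
\end{gather*}
The last integral converges to $Z_{q-i}(\one_{[0,t]}h_k^i)$ in $L^2(\Omega)$. Replacing $x$ by $x-y_k$, we see that the coefficients of $P_k^\varepsilon(t,\cdot)$ converge in probability to
\[
 a_{k,j}(t):=\sum_{i=j}^q\binom qi\binom ij(-y_k)^{i-j}Z_{q-i}(\one_{[0,t]}h_k^i),
\]
which is therefore $\GG$-measurable. The first identity now gives \eqref{split} with a $\GG$-measurable $Z'$. By \eqref{scaling}, we have $Z_{q-i}(\one_{[0,s_k+\ell_ku]}h_k^i)=\ell_k^H(Z_{q-i}(\one_{[0,u]}h^i))_{J_k}$, and (a)--(c) follow.
\end{proof}

Given $\GG$, an increment of $Z$ is a polynomial in Gaussian variables with a deterministic leading coefficient. For such polynomials, we need the following estimates. They are obtained by the usual integration by parts; cf.\ \cite{NouPol13} for bounds of the second type.

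\begin{Lemma}\label{lem:poly}
Let $y$ be a standard Gaussian vector in $\R^m$, where $m:=9q$. Let $F(y)=F_0+\sum_{k=1}^mF_k(y_k)$, where $F_0\in\R$ and the $F_k$ are polynomials of degree $q$ with leading coefficient $c_0>0$ and with all coefficients bounded by $M\geq1$. Then $F(y)$ has a density. If $a\in\R$, and if $R$ is locally Lipschitz with $|R(y)|+|\nabla R(y)|\leq\delta(1+|y|)^q$ almost everywhere, then
\[
 \rho^2(F(y)+a,F(y))\leq CM^2a^2,\qquad\dtv(F(y)+R(y),F(y))\leq CM\delta,
\]
where $C$ depends only on $q$ and $c_0$.
\end{Lemma}

\begin{proof}
If $|F_k'(x)|\leq\varepsilon$, then $x$ lies within $(\varepsilon/(qc_0))^{1/(q-1)}$ of a complex root of $F_k'$. Hence $\P(|\nabla F|\leq\varepsilon)\leq C\varepsilon^{m/(q-1)}$, and so $\E|\nabla F|^{-8}\leq C$. Put
\[
 u_\varepsilon:=\frac{\nabla F}{\varepsilon+|\nabla F|^2},\qquad d_\varepsilon:=y\cdot u_\varepsilon-\operatorname{div}u_\varepsilon .
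\]
We have $|u_\varepsilon|\leq|\nabla F|^{-1}$ and $|\operatorname{div}u_\varepsilon|\leq CM(1+|y|)^q|\nabla F|^{-2}$. Therefore $\|u_\varepsilon\|_2+\|d_\varepsilon\|_2\leq CM$ uniformly in $\varepsilon$. Moreover, $\nabla F\cdot u_\varepsilon\uparrow1$ almost surely as $\varepsilon\downarrow0$. If $\Psi$ is locally Lipschitz and $\Psi,\nabla\Psi$ grow at most polynomially, then $\E[\nabla\Psi\cdot u_\varepsilon]=\E[\Psi d_\varepsilon]$.

The choice $\Psi=\varphi(F)$ with $\varphi\in C_c^1(\R)$ gives $|\E\varphi'(F)|\leq CM\|\varphi(F)\|_2$. By \cite[Theorem 4.2]{Hub81}, this inequality means that $F$ has an absolutely continuous density $p$ with $\int p'^2/p\leq C^2M^2$. The first bound follows from $\|\sqrt{p(\cdot-a)}-\sqrt p\|_{L^2}\leq|a|\,\|(\sqrt p)'\|_{L^2}$.

Next, take $\Psi=\varphi(F+R)-\varphi(F)$ with $\varphi\in C^1(\R)$ and $|\varphi'|\leq1$. Then $|\Psi|\leq|R|$ and
\[
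 \nabla\Psi=\big(\varphi'(F+R)-\varphi'(F)\big)\nabla F+\varphi'(F+R)\nabla R .
\]
It follows that $|\E\varphi'(F+R)-\E\varphi'(F)|\leq CM(\|R\|_2+\|\nabla R\|_2)$. As $\varphi'$ is an arbitrary continuous function bounded by $1$, this is the second bound.
\end{proof}

We call a function $b:\R\to\R$ \emph{admissible} if it is locally Lipschitz and the equation $x(t)=z(t)+\int_0^tb(x(r))\dd r$ has a solution on $[0,1]$ for every $z\in C([0,1])$. Lipschitz functions are admissible. So are the functions that satisfy the Lyapunov condition of \cite[Section 4]{CKM}, such as polynomials of odd degree with a negative leading coefficient. The \emph{truncation} of $b$ at level $N$ is the bounded Lipschitz function $b^N(x):=b(\max(-N,\min(x,N)))$. By truncation and Gronwall's lemma, the solution $x$ is unique and is a locally Lipschitz function of $z$.

A \emph{step drift} is a function $\beta(t,x)$ for which $[0,1]$ splits into finitely many intervals, possibly degenerate, on each of which $\beta(t,\cdot)$ is a fixed admissible function. We denote by $Q_\beta$ the law on $C(E)$ of the solution to
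\begin{equation}\label{step}
 X(t)=X_0+\int_0^t\beta(r,X(r))\dd r+Z(t).
\end{equation}
We say that two step drifts \emph{differ only in the gaps $I_1,\ldots,I_n$} if they agree for $t$ outside these gaps and neither depends on $t$ within any of them.

\begin{Proposition}\label{prop:hellinger}
Let $\beta$ and $\tilde\beta$ be step drifts that differ only in the gaps $I_1,\ldots,I_n$. Suppose that both are bounded by $B$ and $\Lambda$-Lipschitz in $x$, and put $\Lambda':=\Lambda\mathrm e^\Lambda(1+B)$. Then
\[
 \rho^2(Q_\beta,Q_{\tilde\beta})\leq C\sum_{i=1}^n\Big(|I_i|^{2-2H}\sup_{I_i\times\R}|\beta-\tilde\beta|^2+\Lambda'|I_i|\Big),
\]
where $C$ depends only on $q$ and $H$.
\end{Proposition}

\begin{proof}
Divide each $I_i$ into $m=9q$ equal intervals and apply Lemma \ref{lem:split} to all of them together. We argue conditionally on $\GG$.

Consider first one of the gaps, $I=(s,t)$ of length $\ell$, and let $b,\tilde b$ be the two drifts in it. For $r\in[s,t]$, we have $Z(r)-Z(s)=z(r,y)$, where $y\in\R^m$ collects the variables that belong to $I$ and $z(r,\cdot)$ is a polynomial with $\GG$-measurable coefficients. Let $M\geq1$ be the smallest number that bounds the coefficients of $\ell^{-H}z(r,\cdot)$ for all $r\in[s,t]$. Then $\E M^2\leq C$ by Lemma \ref{lem:split}(c); for the constant coefficient $Z'(r)-Z'(s)$, use also \eqref{split} and self-similarity. The polynomial $F:=\ell^{-H}z(t,\cdot)$ satisfies the assumptions of Lemma \ref{lem:poly} with $c_0=m^{-H}\int h^q$.

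Let $X^x(r,y)$ be the solution with drift $b$ that starts from $x$ at time $s$ and is driven by $z(\cdot,y)$. Then
\[
 X^x(t,y)=x+\ell b(x)+\ell^H\big(F(y)+R(y)\big),\qquad R(y):=\ell^{-H}\int_s^t\big[b(X^x(r,y))-b(x)\big]\dd r .
\]
We have $|X^x(r,y)-x|\leq B\ell+CM\ell^H(1+|y|)^q$. By Gronwall's lemma, the local Lipschitz constant of $X^x(r,\cdot)$ at $y$ is at most $C\mathrm e^\Lambda M\ell^H(1+|y|)^q$. Therefore $|R|+|\nabla R|\leq C\Lambda'M\ell(1+|y|)^q$, and Lemma \ref{lem:poly} yields
\begin{equation}\label{euler}
 \dtv\big(X^x(t,y),\ x+\ell b(x)+\ell^HF(y)\big)\leq C\Lambda'M^2\ell,\qquad x\in\R .
\end{equation}
The same holds for the solution $\tilde X^x$ with drift $\tilde b$. By the triangle inequality and the first bound in Lemma \ref{lem:poly} with $a=\ell^{1-H}(b(x)-\tilde b(x))$,
\begin{equation}\label{onegap}
 \sup_{x\in\R}\rho^2\big(X^x(t,y),\tilde X^x(t,y)\big)\leq CM^2\big(\ell^{2-2H}\sup|b-\tilde b|^2+\Lambda'\ell\big)=:\epsilon_I .
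\end{equation}

Now let $t_1<\dots<t_n$ be the right endpoints of the $n$ gaps. On each component of $[0,1]\setminus\bigcup_iI_i$, the increments of $Z$ are $\GG$-measurable and the two drifts agree. Hence, given $\GG$, the restriction of $X$ to $E$ is a function of $(X(t_1),\ldots,X(t_n))$, and this function is the same for both drifts. The vector $(X(t_i))_i$ is conditionally a Markov chain, because different gaps use independent variables. Its transition kernels for the two drifts are compared in \eqref{onegap}. Integrating out the coordinates from the last to the first, we see that the affinity $1-\rho^2$ of the two chains is at least $\prod_i(1-\epsilon_{I_i})_+\geq1-\sum_i\epsilon_{I_i}$. By convexity, $\rho^2(Q_\beta,Q_{\tilde\beta})\leq\sum_i\E\epsilon_{I_i}$.
\end{proof}

A small Hellinger distance does not imply equivalence. In fact, for even $q$, the conditional laws in the last proof live on half-lines that move with the drift. Null sets therefore need a separate argument.

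\begin{Proposition}\label{prop:null}
Let $X$ solve \eqref{step} with a step drift that does not depend on time in $I=(s,t)\subset[0,1]$. Let $O:=\big(Z|_{[0,s]},(Z-Z(t))|_{[t,1]}\big)$. Then the law of $(O,X(t))$ is equivalent to the product of $\Law(O)$ and the Lebesgue measure. Consequently, $Q_\beta$ and $Q_{\tilde\beta}$ are equivalent whenever $\beta$ and $\tilde\beta$ differ only in finitely many gaps.
\end{Proposition}

\begin{proof}
Let $A$ be a Borel set in the product space, with sections $A_o\subset\R$. We must show that $\P(X(t)\in A_O)=0$ if and only if $|A_O|=0$ almost surely. Note that $O$ is $\GG$-measurable whenever Lemma \ref{lem:split} is applied to subintervals of $I$.

Suppose that $|A_O|=0$ almost surely. By truncation, we may assume that the drift is bounded and Lipschitz. Apply \eqref{euler} to the interval $(t-\varepsilon,t)$ and the $\GG$-measurable point $x=X(t-\varepsilon)$. Since $F(y)$ has a density, we get $\P(X(t)\in A_O\,|\,\GG)\leq C\Lambda'M^2\varepsilon$. Taking expectations and letting $\varepsilon\to0$, we obtain $\P(X(t)\in A_O)=0$.

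Conversely, suppose that $\P(X(t)\in A_O)=0$. Divide $I$ into $N=2^n$ intervals $J_k$ of equal length $\ell_N$ and apply Lemma \ref{lem:split}. Then $X(t)=\Theta_N(y)$ for a $\GG$-measurable, locally Lipschitz function $\Theta_N:\R^N\to\R$, and $\Theta_N^{-1}(A_O)$ is almost surely Lebesgue null. By Fubini's theorem, every segment in $\R^N$ has arbitrarily small translates that meet this set in a set of length zero. On such a segment, $\Theta_N$ takes all the values between those at the endpoints, and it maps null sets to null sets. Therefore, almost surely,
\[
 |A_O\cap(\inf\Theta_N,\sup\Theta_N)|=0\qquad\text{for all }N .
\]
It remains to show that these intervals exhaust $\R$.

Consider the non-negative local variables
\[
 V^\pm:=\max_{|x|\leq1}\big(\pm\pi(1,x)\big),\qquad U:=\max_{u\in[0,1],\,|x|\leq1}|\pi(u,x)| .
\]
We have $\E V^\pm>0$, because $\pi(1,0)=0$ and $\partial_x\pi(1,0)=qZ_{q-1}(h)$ has positive variance. Use Theorem \ref{thm:variance}(ii) and $H<1$ for $V^\pm$, and Chebyshev's inequality and $2H>1$ for $U$. It follows that, for every dyadic subinterval $J$ of $I$,
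\begin{equation}\label{budget}
 \ell_N^H\sum_{J_k\subset J}V^\pm_{J_k}\to\infty\qquad\text{and}\qquad\ell_N^H\max_kU_{J_k}\to0
\end{equation}
in probability. Along a subsequence, this holds almost surely for all $J$ at once.

Let $w\in C([s,t])$ with $w(s)=0$, and divide $I$ into dyadic intervals $J$ on which $w$ oscillates by at most $\varepsilon$. By \eqref{budget}, for large $N$ in the subsequence, we can choose $x_k\in[-1,1]$ so that, for each $J$, the numbers $\ell_N^H\pi(1,x_k)_{J_k}$ with $J_k\subset J$ have a common sign and add up to $w(J)$. By Lemma \ref{lem:split}(b), replacing $y$ with $y+x$ then changes the driving path on $[s,t]$ by a function that is uniformly within $\varepsilon+\ell_N^H\max_kU_{J_k}$ of $w$. Now every continuous path on $[s,t]$ that starts at $X(s)$ is the solution driven by $Z+w$ for some such $w$, and the solution depends continuously on $w$. Hence $\inf\Theta_N\to-\infty$ and $\sup\Theta_N\to\infty$ along the subsequence, as required.

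For the last assertion, change the drift in one gap $I=(s,t)$ at a time. The restriction of the solution to $E$ is then the same function of $(O,X(t))$ for both drifts.
\end{proof}

We can now describe the shifts that preserve null sets. An \emph{$E$-family} is a finite family of disjoint intervals with endpoints in $E$. For $\psi\in C(E)$ with $\psi(0)=0$, define
\[
 \|\psi\|_E^2:=\sup\Big\{\sum_{I\in\II}\frac{\psi(I)^2}{|I|^{2H}}:\ \II\text{ is an $E$-family}\Big\}.
\]
Let $I_1,I_2,\ldots$ be the gaps of $E$; the list may be finite or empty. We claim that $\|\psi\|_E<\infty$ if and only if
\begin{equation}\label{gapform}
 \sum_i\frac{\psi(I_i)^2}{|I_i|^{2H}}<\infty\qquad\text{and}\qquad\psi(t)=\sum_{I_i\subset[0,t]}\psi(I_i)\quad\text{for all }t\in E .
\end{equation}
Note that the first condition implies $\sum_i|\psi(I_i)|<\infty$ by the Cauchy--Schwarz inequality. If $\|\psi\|_E<\infty$, the first condition is clear. For the second, divide $[0,t]$ by finitely many points of $E$ into gaps longer than $\varepsilon$ and intervals of length at most $\varepsilon$. The latter contribute at most $\|\psi\|_E\,\varepsilon^{H-1/2}$ to $\psi(t)$, and we let $\varepsilon\to0$. Conversely, \eqref{gapform} and $2H>1$ give $\psi(I)^2\leq|I|^{2H}\sum_{I_i\subset I}\psi(I_i)^2|I_i|^{-2H}$ for every $I$ with endpoints in $E$. So $\|\psi\|_E^2$ equals the first sum in \eqref{gapform}, and the claim is proved.

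\begin{Theorem}\label{thm:CM}
Let $\psi\in C(E)$ and $\psi(0)=0$. The laws of $Z$ and $Z+\psi$ on $C(E)$ are equivalent if $\|\psi\|_E<\infty$, and they are mutually singular otherwise.
\end{Theorem}

\begin{proof}
Let $\|\psi\|_E<\infty$. Take $X_0=0$ and $\beta_n(t,x):=\sum_{i\leq n}\psi(I_i)|I_i|^{-1}\one_{I_i}(t)$. By Proposition \ref{prop:null}, every $Q_{\beta_n}$ is equivalent to the law of $Z$. By Proposition \ref{prop:hellinger} with $\Lambda=0$,
\[
 \rho^2(Q_{\beta_n},Q_{\beta_{n'}})\leq C\sum_{i>n}\frac{\psi(I_i)^2}{|I_i|^{2H}},\qquad n'>n,
\]
so $Q_{\beta_n}$ converges in total variation. By \eqref{gapform}, $\int_0^t\beta_n\to\psi(t)$ uniformly on $E$, and the limit is therefore the law of $Z+\psi$. Thus $\Law(Z+\psi)\ll\Law(Z)$. The reverse relation follows by applying this to $-\psi$ and translating by $\psi$.

Let $\|\psi\|_E=\infty$. Put $a_I:=\psi(I)/|I|^H$ and choose $E$-families $\II_n$ with $\sum_{I\in\II_n}a_I^2\to\infty$. Let $Y_I$ be the increment of the observed path over $I$, divided by $|I|^H$. It equals $\zeta_I$ under the first law and $\zeta_I+a_I$ under the second. It suffices to find tests whose two error probabilities tend to zero. Set $a_0:=1/(2\|g''\|_\infty)$. Along a subsequence, one of the following three cases occurs.

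\emph{Case 1: $\max_{I\in\II_n}|a_I|\to\infty$.} Test whether $|Y_I|>|a_I|/2$ for the maximizing interval.

\emph{Case 2: the number of $I\in\II_n$ with $a_I>a_0$, or the number with $a_I<-a_0$, tends to infinity.} The two possibilities are treated alike, so consider the first. Average $\arctan Y_I$ over these intervals. By Theorem \ref{thm:variance}(ii), the average tends to $\E\arctan\zeta$ in probability under the first law. Under the second, it is bounded below by a quantity that tends to the larger number $\E\arctan(\zeta+a_0)$.

\emph{Case 3: $S_n:=\sum a_I^2\to\infty$, the sum being over the $I\in\II_n$ with $|a_I|\leq a_0$.} Summing over the same intervals, put $T_n:=S_n^{-1}\sum a_Ig(Y_I)$. Under the first law, $\E T_n^2\leq C/S_n$ by Theorem \ref{thm:variance}(i). Under the second, Taylor's formula gives
\[
 \Big|T_n-\frac1{S_n}\sum a_Ig(\zeta_I)-\sum\frac{a_I^2}{S_n}\,g'(\zeta_I)\Big|\leq\frac14 .
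\]
By Theorem \ref{thm:variance}, the two subtracted terms tend to $0$ and $1$ in probability. So we test whether $T_n>1/2$.
\end{proof}

\begin{Remark}
The functions in \eqref{gapform} form the Cameron--Martin space of the process $\sum_{I_i\subset[0,t]}|I_i|^H\nu_i$, $t\in E$, where the $\nu_i$ are independent standard normal variables. In particular, this space does not depend on $q\geq2$. For $E=[0,1]$ it is $\{0\}$, so every non-zero deterministic shift of the whole path is singular. For $q=2$ and a linear shift, this is the singularity found in \cite{CKM}.
\end{Remark}

\section{SDEs driven by additive Hermite process}\label{sec:SDE}

Let $b$ be admissible and $\sigma>0$. We denote by $P_b$ the law on $C(E)$ of the solution to
\begin{equation}\label{SDEb}
 X(t)=X_0+\int_0^tb(X(r))\dd r+\sigma Z(t),\qquad t\in[0,1].
\end{equation}
For a compact set $E'$, let $\mathcal V(E')$ be the supremum of $\sum_{I\in\II}|I|^{2-2H}$ over all $E'$-families $\II$. Criterion \eqref{gapform} for $\psi(t)=t$ shows that $\mathcal V(E)<\infty$ if and only if $E$ is $H$-thin. Define
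\[
 E^*:=\{t\in E:\ \mathcal V(E\cap[t-\varepsilon,t+\varepsilon])=\infty\text{ for every }\varepsilon>0\}.
\]
Then $E^*$ is empty if and only if $E$ is $H$-thin. Indeed, if $E^*$ is empty, then $E$ is covered by finitely many open intervals on whose closures $\mathcal V$ is finite. Let $\delta$ be a Lebesgue number of this cover. In any $E$-family, the intervals shorter than $\delta$ have a bounded total contribution, and there are at most $1/\delta$ others. So $\mathcal V(E)<\infty$. The converse is obvious.

\subsection{Estimating drift}\label{sub:drift}
Suppose that $E$ is not $H$-thin, and fix $t_0\in E^*$. We can then choose $E$-families $\II_n$ of subintervals of $[t_0-1/n,t_0+1/n]$ such that $S_n:=\sum_{I\in\II_n}|I|^{2-2H}\to\infty$. By Theorem \ref{thm:variance},
\begin{equation}\label{twolimits}
 \frac1{S_n}\sum_{I\in\II_n}|I|^{1-H}g(\zeta_I)\to0\qquad\text{and}\qquad\frac1{S_n}\sum_{I\in\II_n}|I|^{2-2H}g'(\zeta_I)\to1
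\end{equation}
in $L^2(\Omega)$. We pass to a subsequence, which does not depend on the drift, along which both limits hold almost surely. With $\sigma$ and $H$ known, define the estimator
\[
 \hat b_n:=\frac\sigma{S_n}\sum_{I\in\II_n}|I|^{1-H}\,g\Big(\frac{X(I)}{\sigma|I|^H}\Big).
\]

\begin{Theorem}\label{thm:drift}
For every admissible $b$, the estimator is strongly consistent:
\[
 \hat b_n\xrightarrow[n\to\infty]{a.s.}b(X(t_0)).
\]
If $\tilde b$ is also admissible, then $P_b$ and $P_{\tilde b}$ are mutually singular in each of the following cases: $t_0=0$ and $b(X_0)\neq\tilde b(X_0)$; or $t_0>0$ and $b\neq\tilde b$ almost everywhere.
\end{Theorem}

\begin{proof}
Let $\bar b_I$ be the mean of $b(X(\cdot))$ over $I$. Then $X(I)/(\sigma|I|^H)=\zeta_I+|I|^{1-H}\bar b_I/\sigma$, and Taylor's formula gives
\[
 \hat b_n=\frac\sigma{S_n}\sum_{I\in\II_n}|I|^{1-H}g(\zeta_I)+\frac1{S_n}\sum_{I\in\II_n}|I|^{2-2H}\,\bar b_I\,g'(\zeta_I)+r_n,
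\]
where $|r_n|\leq\sigma^{-1}\|g''\|_\infty(2/n)^{1-H}\sup_t|b(X(t))|^2$. By continuity, $\max_{I\in\II_n}|\bar b_I-b(X(t_0))|\to0$. As $g'$ is bounded, the convergence follows from \eqref{twolimits}.

If $t_0>0$, then $X(t_0)$ has a density by Proposition \ref{prop:null}, applied to $X/\sigma$. So $b(X(t_0))\neq\tilde b(X(t_0))$ almost surely in both cases. The set of paths $x\in C(E)$ with $\hat b_n(x)\to b(x(t_0))\neq\tilde b(x(t_0))$ thus has $P_b$-measure one and $P_{\tilde b}$-measure zero.
\end{proof}

\begin{Remark}
The convergence is pathwise on the event in \eqref{twolimits}. It holds equally when $b(X(\cdot))$ is replaced by any continuous process, adapted or not. For equation \eqref{SDE}, the ratio $\hat b_n/f(X(t_0))$ is a strongly consistent estimator of $\lambda$.
\end{Remark}

\subsection{Equivalence of laws}\label{sub:girsanov}
We now show that on the remaining sets the drift has no effect on null sets.

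\begin{Theorem}\label{thm:girsanov}
Let $E$ be $H$-thin. Then the laws $P_b$, with $b$ admissible, are all equivalent to each other, and in particular to the law of $X_0+\sigma Z$ on $C(E)$.
\end{Theorem}

\begin{proof}
Dividing the equation by $\sigma$, we may assume that $\sigma=1$. Let $b$ and $\tilde b$ be admissible. Let $\beta_n(t,\cdot)$ be equal to $b$ for $t\in I_1\cup\dots\cup I_n$ and to $\tilde b$ for all other $t$. By Proposition \ref{prop:null}, every $Q_{\beta_n}$ is equivalent to $P_{\tilde b}$. We show that $Q_{\beta_n}\to P_b$ in total variation. This gives $P_b\ll P_{\tilde b}$, and the theorem follows by symmetry.

Let $\beta_n^N$ be defined in the same way from the truncations $b^N$ and $\tilde b^N$. Let $X^{n,N}$ and $X^N$ be the solutions with the drifts $\beta_n^N$ and $b^N$. Since $|E|=0$, Gronwall's lemma gives
\begin{equation}\label{gronwall}
 \sup_{t\in[0,1]}|X^{n,N}(t)-X^N(t)|\leq C_N\sum_{i>n}|I_i|\xrightarrow[n\to\infty]{}0 .
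\end{equation}
By Proposition \ref{prop:hellinger},
\[
 \rho^2\big(Q_{\beta_n^N},Q_{\beta_{n'}^N}\big)\leq C_N\sum_{i>n}\big(|I_i|^{2-2H}+|I_i|\big),\qquad n'>n .
\]
Hence $Q_{\beta_n^N}$ converges in total variation as $n\to\infty$, and by \eqref{gronwall} its limit is $P_{b^N}$.

Let $X$ be the solution with drift $b$. On the event $\{\sup_t|X(t)|<N\}$, we have $X^N=X$. On the same event, \eqref{gronwall} shows that for all large $n$ the path $X^{n,N}$ stays in $(-N,N)$, and thus coincides with the solution with drift $\beta_n$. Consequently,
\[
 \limsup_{n\to\infty}\dtv(Q_{\beta_n},P_b)\leq2\,\P\Big(\sup_t|X(t)|\geq N\Big),
\]
and the right-hand side tends to zero as $N\to\infty$.
\end{proof}

\begin{Remark}\textbf{(Change of measure)}
Let $E$ be $H$-thin, let $X$ solve \eqref{SDEb}, and put
\[
 \mathrm d\tilde\P:=\frac{\mathrm dP_0}{\mathrm dP_b}(X|_E)\dd\P .
\]
Then $\tilde\P$ is a probability measure equivalent to $\P$, and under it $\{(X(t)-X_0)/\sigma\}_{t\in E}$ is a Hermite process restricted to $E$. This is the usual form of Girsanov's theorem, although we have no closed formula for the density. By Theorem \ref{thm:drift}, no such measure exists on any other closed set, even for $b=1$.
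\end{Remark}

\subsection{Comparing all parameters}\label{sub:all}
We return to equation \eqref{SDE}, with $q$, $X_0$, and $f$ fixed as in the introduction. Let $P_{\lambda,\sigma,H}$ be the law of the solution on $C(E)$. Only the values of $\lambda$ for which $\lambda f$ is admissible are considered.

\begin{Theorem}\label{thm:all}
Let $E$ be infinite and $(\lambda,\sigma,H)\neq(\tilde\lambda,\tilde\sigma,\tilde H)$. If $(\sigma,H)=(\tilde\sigma,\tilde H)$ and $E$ is $H$-thin, then $P_{\lambda,\sigma,H}$ and $P_{\tilde\lambda,\tilde\sigma,\tilde H}$ are equivalent. In all other cases, they are mutually singular.
\end{Theorem}

\begin{proof}
For $(\sigma,H)=(\tilde\sigma,\tilde H)$, apply Theorems \ref{thm:drift} and \ref{thm:girsanov}. For the other cases, note that $E$ contains a strictly monotone sequence. So there are disjoint intervals $J_1,J_2,\ldots$ with endpoints in $E$, and $|J_n|\to0$. Almost surely, $X(J_n)/|J_n|^H-\sigma\zeta_{J_n}\to0$. Moreover, $\zeta\neq0$ almost surely by Proposition \ref{prop:null}. Together with Theorem \ref{thm:variance}(ii), this gives
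\[
 \frac{\log|X(J_n)|}{\log|J_n|}\to H\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\arctan\frac{|X(J_i)|}{|J_i|^H}\to\E\arctan(\sigma|\zeta|)
\]
in probability. The first limit separates laws with different Hurst parameters. The second is strictly increasing in $\sigma$, so it separates laws with equal $H$ and different $\sigma$.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the dichotomy for equation \eqref{SDE} on three kinds of observation sets. Below, ``$\lambda$ is determined'' means that it is almost surely a function of the data. When this is not so, the laws for all values of $\lambda$ are equivalent.

\begin{itemize}
\item[(SEQ)] Let $E=\{0\}\cup\{n^{-p}:n\in\N\}$ with $p>0$. The $n$-th gap has length of order $n^{-p-1}$. Hence $\lambda$ is determined if and only if
\[
 H\geq1-\frac1{2(p+1)} .
\]
For the times $1/n$, the condition reads $H\geq3/4$. The times $2^{-n}$ never determine $\lambda$, although they always distinguish between different values of $(\sigma,H)$.

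\item[(CAN)] Let $E$ be the middle-thirds Cantor set. It has $2^{n-1}$ gaps of length $3^{-n}$. Hence $\lambda$ is determined if and only if
\[
 H\geq1-\frac{\log2}{\log9}\approx0.6845 .
\]
In that case $E^*=E$, so the value of the drift at any given time in $E$ can be recovered.

\item[(DIM)] For a Lebesgue null set $E$, the exponent of convergence of the gap lengths, studied in \cite{BesTay54}, equals the upper box dimension $d$ of $E$; see \cite[Section 3.2]{Fal97}. Hence $\lambda$ is determined if $d>2-2H$, and it is not determined if $d<2-2H$. Both outcomes occur for $d=2-2H$. Indeed, if the points of $E$ decrease to $0$ with gaps proportional to $(n\log^a(n+1))^{-1/(2-2H)}$, then $\lambda$ is determined exactly when $a\leq1$.
\end{itemize}

If the Hermite process is replaced by an FBM with the same covariance and $f$ is Lipschitz, then $\lambda$ is determined in none of these examples, by the Girsanov theorem of \cite{DecUst99,NuaOuk02}.

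\end{document}
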